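# Sharp dimension-free convergence rates for Unbalanced Non-commutative Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We quantify the convergence of Unbalanced Non-commutative Optimal Transport to the balanced problem, on separable Hilbert spaces, with or without von Neumann entropy regularization. If the marginals are penalized with weight $\tau$, the minima converge at rate $1/\tau$, with explicit constants that do not involve the dimension. For positive regularization the minimizers converge at the same rate in relative entropy. Both rates are optimal. In trace norm the optimal exponent is $1/2$, whereas it is $1$ for commuting data. We also identify the limit of vanishing regularization, and give a necessary and sufficient condition on the marginals for these results. The main tool is a stability inequality for the transport cost, whose best constant is $27/128$ instead of the classical $1/8$.

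## 1 Introduction

Let $\varepsilon\ge0$, let $\mathcal H_1,\mathcal H_2$ be separable Hilbert spaces, and let $\rho,\sigma$ be density operators on them. Let $C$ be a bounded self-adjoint operator on $\mathcal H_1\otimes\mathcal H_2$ whose spectrum has diameter $\omega$. Feliciangeli, Gerolin and Portinale [8] studied, in finite dimension, the problem
$$\mathcal{QOT}_\varepsilon=\inf\{\operatorname{Tr}[C\Gamma]+\varepsilon\mathcal S[\Gamma]\ :\ \Gamma\mapsto(\rho,\sigma)\}.\tag{1.1}$$
Here $\mathcal S[\Gamma]=\operatorname{Tr}[\Gamma(\log\Gamma-\mathrm{Id})]$, and $\Gamma\mapsto(\rho,\sigma)$ means that $\Gamma\ge0$ has partial traces $\Gamma_1=\rho$ and $\Gamma_2=\sigma$.

Gerolin and Monina [10] replaced the constraint by penalties with weights $\tau_1,\tau_2>0$:
$$\mathcal{QOT}^{\tau_1,\tau_2}_\varepsilon=\inf_{\Gamma\ge0}\mathcal F_\varepsilon^{\tau_1,\tau_2}(\Gamma),\qquad \mathcal F_\varepsilon^{\tau_1,\tau_2}(\Gamma)=\operatorname{Tr}[C\Gamma]+\varepsilon\mathcal S[\Gamma]+\tau_1\mathcal E[\Gamma_1|\rho]+\tau_2\mathcal E[\Gamma_2|\sigma],\tag{1.2}$$
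where $\mathcal E[A|B]=\operatorname{Tr}[A(\log A-\log B)-A+B]$ is the Umegaki relative entropy. Their main theorem concerns finite-dimensional spaces. It states that the minima converge, and that the minimizers converge along subsequences, when $\varepsilon\to0^+$ and when $\tau_1=\tau_2\to+\infty$. The infinite-dimensional case is left open there.

The closest later result is due to Caputo, Gerolin, Monina and Portinale [2, Theorem 2.7]. It treats general convex regularizations and independent $\tau_1,\tau_2\to+\infty$, and includes the dual optimizers. The limit $\varepsilon\to0^+$ for regularized semidefinite programs is studied in [1]. These convergence theorems are finite-dimensional and give no rate. On separable spaces, Gerolin and Lin [9] prove existence and duality for unregularized barycenter problems. For measures, the unbalanced problem goes back to [4, 13], and rates in the discrete case are known in $\tau$ [16] and in $\varepsilon$ [15].

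**Main contributions:** Theorem 3.6 extends the theorem of [10] to separable spaces and makes it quantitative.

(i) With $\tau=\min(\tau_1,\tau_2)$, the minimizers $\Gamma^\infty$ of (1.1) and $\Gamma^\tau$ of (1.2) satisfy
$$\varepsilon\,\mathcal E[\Gamma^\infty|\Gamma^\tau]\le\mathcal{QOT}_\varepsilon-\mathcal{QOT}_\varepsilon^{\tau_1,\tau_2}=O(1/\tau).$$
The bound is explicit and non-asymptotic, and it holds down to $\varepsilon=0$. It depends on the marginals only through their Rényi entropies, and not at all when $\varepsilon=0$.

(ii) As $\varepsilon\to0^+$, the whole family of minimizers converges to the unregularized minimizer of maximal entropy, and the minimum has a first-order expansion.

(iii) For $\varepsilon>0$ the only assumption is that $\operatorname{Tr}\rho^\alpha+\operatorname{Tr}\sigma^\alpha<\infty$ for some $\alpha<1$. If it fails, (1.2) equals $-\infty$.

(iv) The rates in (i) are optimal, and neither of the two constants in the bound can be lowered (Propositions 3.8 and 3.9). In trace norm, the worst-case distance between the minimizers lies between constant multiples of $(\tau\log\tau)^{-1/2}$ and $\tau^{-1/2}$, already on $\mathbb C^2\otimes\mathbb C^3$. For commuting data it is $O(1/\tau)$.

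We do not close the gap $\sqrt{\log\tau}$ in trace norm. For $\tau_1=\tau_2$ we determine the constant in front of $\omega^2/\tau$ only up to a factor $2$.

**Methodology and organization of the paper:** Section 2 recalls the commutative estimates, where the potentials are bounded in terms of $\omega$. Non-commutative potentials admit no such bound. In Section 3.1 we show instead that they are bounded on one side and have a bounded second moment on the other. This uses an operator inequality of Kim [12] and Ruskai [18]. A variant of Hoeffding's argument [11] then gives the stability inequality. Section 3.2 proves existence, Section 3.3 the main theorem, and Section 3.4 its optimality.

## 2 Unbalanced Optimal Transport

We begin with measures, which serve as a benchmark. Let $c$ be a cost with oscillation $\omega$ on a product of two finite sets, and let $\varepsilon>0$. For strictly positive probability vectors $\mu,\nu$, let $\pi(\mu,\nu)$ be the coupling that minimizes $\sum c\,\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu)$, and let $J_\varepsilon(\mu,\nu)$ be the minimum. The next estimates are essentially known; see [7] for (a) and [14] for (b).

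**Proposition 2.1.** *Let $\mu,\mu',\nu,\nu'$ be strictly positive probability vectors, let $t>0$, and put $\Delta=\|\mu-\mu'\|_1+\|\nu-\nu'\|_1$. Then*

*(a) $J_\varepsilon(\mu,\nu)\le J_\varepsilon(\mu',\nu)+t\,\mathrm{KL}(\mu'|\mu)+\omega^2/(8t)$;*

*(b) $\|\pi(\mu,\nu)-\pi(\mu',\nu')\|_1\le3e^{3\omega/\varepsilon}\Delta$.*

*Proof.* (a) Apply to the first variable of $\pi(\mu',\nu)$ a Markov kernel that sends $\mu'$ to $\mu$ and moves mass $\frac12\|\mu-\mu'\|_1$. The mutual information does not increase. By Pinsker's inequality the cost increases by at most $\omega\sqrt{\mathrm{KL}(\mu'|\mu)/2}\le t\,\mathrm{KL}(\mu'|\mu)+\omega^2/(8t)$.

(b) Normalize so that $\varepsilon=1$ and $0\le c\le\omega$. We have $\pi(\mu,\nu)=k\,\mu\otimes\nu$ with $k=e^{f\oplus g-c}$, where $f=T_\nu g:=-\log\sum_ye^{g(y)-c(\cdot,y)}\nu(y)$, and symmetrically for $g$. Hence $f$ and $g$ have oscillation at most $\omega$, and $k\le e^{3\omega}$.

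The derivative of $-T_\nu$ is a Markov matrix whose rows all dominate $e^{-\omega}$ times one probability vector. So $T_\nu$ contracts oscillations by the factor $1-e^{-\omega}$. If $f',g'$ are the potentials of $(\mu',\nu')$, then also $\operatorname{osc}(T_\nu g'-T_{\nu'}g')\le e^{2\omega}\|\nu-\nu'\|_1$. Therefore
$$\operatorname{osc}(f-f')+\operatorname{osc}(g-g')\le e^{3\omega}\Delta .$$
The normalization of $k\,\mu'\otimes\nu'$ is within $2e^{3\omega}\Delta$ of $\pi(\mu,\nu)$. It is within $e^{3\omega}\Delta$ of $\pi(\mu',\nu')$, because $\|p-p'\|_1\le\operatorname{osc}\log(p/p')$ for probability vectors. ∎

For operators, (a) remains true with a larger constant, while (b) fails.

## 3 Unbalanced Non-commutative Optimal Transport

A *state* is a density operator, and convergence is in trace norm. For a state $\eta$ we write $H(\eta)=-\operatorname{Tr}[\eta\log\eta]$. For a bipartite state we write $I(\gamma)=\mathcal E[\gamma|\gamma_1\otimes\gamma_2]$. In (1.2), $\Gamma$ is trace class, and the functional is $+\infty$ whenever a penalty is infinite. Terms multiplied by $\varepsilon$ are omitted when $\varepsilon=0$. We use the following standard facts [3, 17].

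**(F1)** $\mathcal E$ is nonnegative, jointly convex and jointly lower semicontinuous, and it does not increase under channels. For states, $\|\eta-\eta'\|_1^2\le2\mathcal E[\eta|\eta']$. In particular $I$ is lower semicontinuous and does not increase under local channels.

**(F2)** If $H(\gamma_1)$ and $H(\gamma_2)$ are finite, then $H(\gamma)=H(\gamma_1)+H(\gamma_2)-I(\gamma)$.

**(F3)** For a convex combination of states $\bar\eta=\sum_i\lambda_i\eta_i$,
$$\sum_i\lambda_i\mathcal E[\eta_i|\rho]=\mathcal E[\bar\eta|\rho]+\sum_i\lambda_i\mathcal E[\eta_i|\bar\eta],\qquad H(\bar\eta)=\sum_i\lambda_iH(\eta_i)+\sum_i\lambda_i\mathcal E[\eta_i|\bar\eta].$$

**(F4)** A sequence of states $\gamma^n$ has a convergent subsequence if its marginals converge, or if $\mathcal E[\gamma_1^n|\rho]+\mathcal E[\gamma_2^n|\sigma]$ is bounded. Indeed, the marginals are then uniformly concentrated on finite-dimensional subspaces; in the second case, apply (F1) to a two-outcome measurement. One concludes from $\|\gamma-P\gamma P\|_1\le2\operatorname{Tr}[\gamma(\mathrm{Id}-P)]^{1/2}$ for projections $P$.

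**(F5)** For matrices, $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}[e^Ae^B]$. The functions $f(x)=-\log x$ and $f(x)=x\log x$ are operator convex, and $f(V^*AV)\le V^*f(A)V$ for $A>0$ and isometries $V$.

### 3.1 Stability with respect to the marginals

Set
$$\kappa=\frac{27}{128},\qquad J_\varepsilon(\rho,\sigma)=\min\{\operatorname{Tr}[C\gamma]+\varepsilon I(\gamma)\ :\ \gamma\mapsto(\rho,\sigma)\}.$$
The minimum is attained by (F1) and (F4). The first lemma replaces the uniform bound on classical potentials.

**Lemma 3.1.** *Let $\varepsilon>0$ and let $\mathcal H_1,\mathcal H_2$ be finite-dimensional. Let $\gamma$ and $\beta$ be positive definite states on $\mathcal H_1\otimes\mathcal H_2$ and on $\mathcal H_2$. Suppose that a Hermitian operator $X$ satisfies*
$$\varepsilon\big(\log\gamma-\log(\gamma_1\otimes\beta)\big)=-C-X\otimes\mathrm{Id}.\tag{3.1}$$
*Then $X\ge-\|C\|$ and $\operatorname{Tr}[\gamma_1X_+^2]\le\|C\|^2$, where $X_+$ is the positive part of $X$.*

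*Proof.* Write $\beta=\sum_j\beta_j|j\rangle\langle j|$ and $R=\log\gamma-\log(\gamma_1\otimes\beta)$. The operators $G_j=\langle j|\gamma|j\rangle$ act on $\mathcal H_1$, and $\gamma_1=\sum_j\beta_j(G_j/\beta_j)$. By (F5) for $-\log x$,
$$\sum_j\beta_j\langle j|\log\gamma|j\rangle\le\sum_j\beta_j\log G_j\le\log\gamma_1+\sum_j\beta_j\log\beta_j .$$
This says that $\sum_j\beta_j\langle j|R|j\rangle\le0$. By (3.1), $X\ge-\sum_j\beta_j\langle j|C|j\rangle\ge-\|C\|$.

By (F5) for $x\log x$,
$$\operatorname{Tr}_2[\gamma\log\gamma]\ge\sum_jG_j\log G_j\ge\gamma_1\log\gamma_1+\sum_jG_j\log\beta_j .$$
This says that $\operatorname{Tr}_2[\gamma R]\ge0$, which is inequality (17) of [18], a variant of [12]. Pair it with $X_+\ge0$ and use (3.1):
$$\operatorname{Tr}[\gamma_1X_+^2]\le-\operatorname{Tr}[(X_+\otimes\mathrm{Id})\gamma C]\le\operatorname{Tr}[\gamma_1X_+^2]^{1/2}\,\|C\|.$$
The last step is the Cauchy–Schwarz inequality. ∎

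**Lemma 3.2.** *Let $\xi\ge-1$ be a bounded random variable with $\mathbb E\xi_+^2\le1$. Then $\log\mathbb Ee^{-s(\xi-\mathbb E\xi)}\le\frac{27}{32}s^2$ for all $s\ge0$.*

*Proof.* For $x\ge-1$ we have
$$\big(x+\tfrac14\big)^2\le\tfrac9{16}+\tfrac98x_+^2 .$$
This is clear on $[-1,0]$, and for $x\ge0$ the difference is $(x-2)^2/8$. Hence every law satisfying the hypotheses has variance at most $27/16$.

The function $x_+^2$ is nondecreasing and $e^{-sx}$ is nonincreasing, so $\mathbb E[\xi_+^2e^{-s\xi}]\le\mathbb E\xi_+^2\;\mathbb Ee^{-s\xi}$. Thus the law tilted by $e^{-s\xi}$ also satisfies the hypotheses. Its variance is the second derivative of $s\mapsto\log\mathbb Ee^{-s(\xi-\mathbb E\xi)}$. Integrating twice from $0$ gives the claim. ∎

**Theorem 3.3** (Stability). *Let $\varepsilon\ge0$ and $t_1,t_2>0$, and let $\mathcal H_1,\mathcal H_2$ be separable. For all states $\rho,\sigma$ and every state $\gamma$ on $\mathcal H_1\otimes\mathcal H_2$,*
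$$J_\varepsilon(\rho,\sigma)\le\operatorname{Tr}[C\gamma]+\varepsilon I(\gamma)+t_1\mathcal E[\gamma_1|\rho]+t_2\mathcal E[\gamma_2|\sigma]+\kappa\omega^2\Big(\frac1{t_1}+\frac1{t_2}\Big).$$

*Proof.* The case $\omega=0$ is trivial. Adding a constant to $C$, we may assume $\|C\|\le\omega/2$. It is enough to prove
$$J_\varepsilon(\rho,\sigma)\le\operatorname{Tr}[C\gamma]+\varepsilon I(\gamma)+t\,\mathcal E[\gamma_1|\rho]+\frac{\kappa\omega^2}t\qquad\text{when }\gamma_2=\sigma.\tag{3.2}$$
Indeed, (3.2) bounds $J_\varepsilon(\rho,\gamma_2)$ for arbitrary $\gamma$. One then applies the symmetric inequality to an optimal coupling of $(\rho,\gamma_2)$.

*Step 1: finite dimension.* We may assume $\varepsilon>0$, since $J_0\le J_\varepsilon$ and $I(\gamma)<\infty$. Compressing $C$ to the supports of the marginals, we may assume $\rho,\sigma>0$. Let
$$G(t)=\min_{\gamma_2=\sigma}\big\{\operatorname{Tr}[C\gamma]+\varepsilon\mathcal E[\gamma|\gamma_1\otimes\sigma]+t\,\mathcal E[\gamma_1|\rho]\big\},$$
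and let $\gamma$ be a minimizer.

We claim that $\gamma>0$. By (F3) and (F1), $H$ has slope $+\infty$ at a singular state in the direction of a positive definite one. Move $\gamma$ towards $\rho\otimes\sigma$. The first two terms are convex along this segment, so their initial slope is less than $+\infty$. If $\gamma_1$ were singular, the third term would have slope $-\infty$, contradicting minimality. So $\gamma_1>0$. If $\gamma$ were singular, the second term would then have slope $-\infty$ by (F2), with the others having finite slope. This proves the claim.

By the Lagrange multiplier rule, there is a Hermitian $B$ with
$$C+\varepsilon\log\gamma+\big(t(\log\gamma_1-\log\rho)-\varepsilon\log\gamma_1\big)\otimes\mathrm{Id}=\mathrm{Id}\otimes B .$$
Write $B=\varepsilon\log\beta+z$, with $\beta$ a state and $z\in\mathbb R$. Then (3.1) holds with $X=t(\log\gamma_1-\log\rho)-z$. Put $\bar x=\operatorname{Tr}[\gamma_1X]$, so that $\mathcal E[\gamma_1|\rho]=(\bar x+z)/t$. By (F5),
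$$1=\operatorname{Tr}e^{\log\gamma_1-(X+z)/t}\le\operatorname{Tr}[\gamma_1e^{-(X+z)/t}].$$
By Lemma 3.1, Lemma 3.2 applies to the spectral distribution of $2X/\omega$ in the state $\gamma_1$. Taking $s=\omega/(2t)$, we obtain
$$\mathcal E[\gamma_1|\rho]\le\log\operatorname{Tr}[\gamma_1e^{-(X-\bar x)/t}]\le\frac{\kappa\omega^2}{t^2}.\tag{3.3}$$

Using $\gamma$ as a competitor gives $G(t')\le G(t)+(t'-t)\kappa\omega^2/t^2$ for $t'>t$. Summing over finer and finer partitions of $[t,t']$ gives $G(t')\le G(t)+\kappa\omega^2/t$. By (3.3), as $t'\to\infty$ the minimizers accumulate at couplings of $(\rho,\sigma)$. Hence $\lim_{t'\to\infty}G(t')\ge J_\varepsilon(\rho,\sigma)$, and (3.2) follows.

*Step 2: separable spaces.* Take finite-rank projections $P_n\uparrow\mathrm{Id}$ on $\mathcal H_1$ and a unit vector $e$ in the range of $P_1$. Define the channels
$$\mathcal N_n(A)=P_nAP_n+\operatorname{Tr}[(\mathrm{Id}-P_n)A]\,|e\rangle\langle e| ,$$
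and define $\mathcal N_n'$ on $\mathcal H_2$ in the same way. Then $\gamma^n=(\mathcal N_n\otimes\mathcal N_n')(\gamma)$ converges to $\gamma$. By Step 1 and (F1), there are couplings $\pi^n\mapsto(\mathcal N_n\rho,\mathcal N_n'\sigma)$ with
$$\operatorname{Tr}[C\pi^n]+\varepsilon I(\pi^n)\le\operatorname{Tr}[C\gamma^n]+\varepsilon I(\gamma)+t\,\mathcal E[\gamma_1|\rho]+\kappa\omega^2/t .$$
By (F4), a subsequence of $\pi^n$ converges to a coupling of $(\rho,\sigma)$. Lower semicontinuity of $I$ gives (3.2). ∎

### 3.2 Existence of a minimizer

As for measures, the total mass can be optimized separately. Put $T=\tau_1+\tau_2+\varepsilon$ and define, on states,
$$\Phi_\varepsilon(\gamma)=\operatorname{Tr}[C\gamma]-\varepsilon H(\gamma)+\tau_1\mathcal E[\gamma_1|\rho]+\tau_2\mathcal E[\gamma_2|\sigma],\qquad\varphi_\varepsilon=\inf\Phi_\varepsilon .$$
For $m\ge0$ one computes
$$\mathcal F_\varepsilon^{\tau_1,\tau_2}(m\gamma)=\tau_1+\tau_2+T(m\log m-m)+m\,\Phi_\varepsilon(\gamma).$$
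Minimizing in $m$ gives
$$\mathcal{QOT}_\varepsilon^{\tau_1,\tau_2}=\tau_1+\tau_2-Te^{-\varphi_\varepsilon/T}.\tag{3.4}$$
When $\varphi_\varepsilon$ is finite, the minimizers of (1.2) are exactly the operators $e^{-\varphi_\varepsilon/T}\gamma$ with $\gamma$ a minimizer of $\Phi_\varepsilon$.

**Remark 3.4** (Arbitrary traces). Replace $(\rho,\sigma)$ by $(a_1\rho,a_2\sigma)$ with $a_1,a_2>0$. The same computation shows that the minimizers are multiplied by $a_1^{\tau_1/T}a_2^{\tau_2/T}$, and that the minimum is $\tau_1a_1+\tau_2a_2-T\operatorname{Tr}\Gamma$ for any minimizer $\Gamma$. So nothing is lost by working with states. In particular, for $\varepsilon>0$ and $\tau_1=\tau_2\to+\infty$, Theorem 3.6 gives convergence of the minimizers to $\sqrt{a_1a_2}\,\Gamma^\infty$ even when $a_1\ne a_2$.

For $0<\theta<1$ let $H_\theta(\rho)=\frac1{1-\theta}\log\operatorname{Tr}\rho^\theta$ and $\rho_\theta=\rho^\theta/\operatorname{Tr}\rho^\theta$. Let $r,\varepsilon>0$ and $\theta=r/(r+\varepsilon)$, and suppose that $\operatorname{Tr}\rho^\theta<\infty$. Then every state $\eta$ with $\mathcal E[\eta|\rho]<\infty$ has finite entropy, and
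$$r\,\mathcal E[\eta|\rho]-\varepsilon H(\eta)=(r+\varepsilon)\,\mathcal E[\eta|\rho_\theta]-\varepsilon H_\theta(\rho)\ge-\varepsilon H_\theta(\rho).\tag{3.5}$$
To see this, let $p_k$ be the diagonal entries of $\eta$ in an eigenbasis of $\rho$, with eigenvalues $\lambda_k$. The inequality $p\log(p/\lambda^\theta)\ge-\lambda^\theta$ gives
$$-(1-\theta)\,p_k\log p_k\le\theta\,p_k\log(p_k/\lambda_k)+\lambda_k^\theta .$$
Summing and using (F1), we get $H(\eta)\le-\sum_kp_k\log p_k<\infty$. Then (3.5) follows from $\mathcal E[\eta|\rho]=-H(\eta)-\operatorname{Tr}[\eta\log\rho]$.

**Proposition 3.5** (Existence). *Let $\varepsilon\ge0$, $\tau_1,\tau_2>0$ and $\theta_i=\tau_i/(\tau_i+\varepsilon)$.*

*(a) Suppose that $\varepsilon=0$, or that $\operatorname{Tr}\rho^\alpha+\operatorname{Tr}\sigma^\alpha<\infty$ for some $0<\alpha<\min(\theta_1,\theta_2)$. Then $\Phi_\varepsilon$ is bounded below and has compact sublevel sets. It has a minimizer $\gamma^*$, and for every state $\gamma$,*
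$$\varepsilon\mathcal E[\gamma|\gamma^*]+\tau_1\mathcal E[\gamma_1|\gamma_1^*]+\tau_2\mathcal E[\gamma_2|\gamma_2^*]\le\Phi_\varepsilon(\gamma)-\varphi_\varepsilon.\tag{3.6}$$
*In particular, the minimizer is unique if $\varepsilon>0$.*

*(b) If $\varepsilon>0$ and $\operatorname{Tr}\rho^{\theta_1}+\operatorname{Tr}\sigma^{\theta_2}=\infty$, then $\mathcal{QOT}_\varepsilon^{\tau_1,\tau_2}=-\infty$.*

*Proof.* (a) For $\varepsilon=0$, the first assertions follow from (F1) and (F4). For $\varepsilon>0$, (F2) and (3.5) give
$$\Phi_\varepsilon(\gamma)=\operatorname{Tr}[C\gamma]+\varepsilon I(\gamma)+(\tau_1+\varepsilon)\mathcal E[\gamma_1|\rho_{\theta_1}]+(\tau_2+\varepsilon)\mathcal E[\gamma_2|\sigma_{\theta_2}]-\varepsilon H_{\theta_1}(\rho)-\varepsilon H_{\theta_2}(\sigma)\tag{3.7}$$
whenever the penalties are finite. Conversely, suppose that the right-hand side is finite. Since $\operatorname{Tr}(\rho_{\theta_1})^{\alpha/\theta_1}<\infty$, the argument for (3.5) gives $H(\gamma_1)<\infty$. Hence $\mathcal E[\gamma_1|\rho]<\infty$, and likewise for $\gamma_2$. So (3.7) holds for all states, and (F1) and (F4) apply again.

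Inequality (3.6) is a form of Csiszár's Pythagorean inequality [6]. Let $\Phi_\varepsilon(\gamma)<\infty$ and $\gamma^\lambda=(1-\lambda)\gamma^*+\lambda\gamma$. By (F3),
$$(1-\lambda)\varphi_\varepsilon+\lambda\Phi_\varepsilon(\gamma)-\Phi_\varepsilon(\gamma^\lambda)\ge\lambda\big(\varepsilon\mathcal E[\gamma|\gamma^\lambda]+\tau_1\mathcal E[\gamma_1|\gamma_1^\lambda]+\tau_2\mathcal E[\gamma_2|\gamma_2^\lambda]\big).$$
Use $\Phi_\varepsilon(\gamma^\lambda)\ge\varphi_\varepsilon$, divide by $\lambda$, and let $\lambda\to0^+$ using lower semicontinuity.

(b) Say that $\operatorname{Tr}\rho^{\theta_1}=\infty$. Let $\eta_n$ be the normalized restriction of $\rho^{\theta_1}$ to its first $n$ eigenvectors. Let $f$ be a unit eigenvector of $\sigma$ with positive eigenvalue. Then
$$\Phi_\varepsilon(\eta_n\otimes|f\rangle\langle f|)\le\text{const}-(\tau_1+\varepsilon)\log\sum_{k\le n}\lambda_k^{\theta_1}\longrightarrow-\infty,$$
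and we conclude by (3.4). ∎

### 3.3 Convergence of the minima when $\varepsilon\to0^+$ and when $\tau_1,\tau_2\to+\infty$

If $\operatorname{Tr}\rho^\alpha<\infty$, define $v_\alpha(\rho)\ge0$ by
$$v_\alpha(\rho)^2=\sup_{\alpha\le\theta<1}\frac{2\,(H_\theta(\rho)-H(\rho))}{1-\theta}.$$
The second derivative of $\theta\mapsto\log\operatorname{Tr}\rho^\theta$ is the variance of $\log\rho$ in the state $\rho_\theta$. By Taylor's formula at $\theta=1$, the number $v_\alpha(\rho)$ is finite, and as $\alpha\uparrow1$,
$$v_\alpha(\rho)^2\longrightarrow V(\rho):=\operatorname{Tr}[\rho\log^2\rho]-H(\rho)^2 .$$
If $\rho$ has rank $d$, then $v_\alpha(\rho)\le(1+\log d)/\alpha$. Indeed, Jensen's inequality gives $\operatorname{Tr}[\rho_\theta\log^2(e/\rho_\theta)]\le\log^2(ed)$.

**Theorem 3.6** (Convergence of the minima, with rates). *Let $\mathcal H_1,\mathcal H_2$ be separable Hilbert spaces. Let $C$ be a bounded self-adjoint operator whose spectrum has diameter $\omega$. Let $\rho,\sigma$ be states with $\operatorname{Tr}\rho^\alpha+\operatorname{Tr}\sigma^\alpha<\infty$ for some $\alpha\in(0,1)$.*

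*(i) Fix $\tau_1,\tau_2>0$. Exactly one minimizer $\Gamma^0$ of $\mathcal F_0^{\tau_1,\tau_2}$ has the least value of $\mathcal S$. As $\varepsilon\to0^+$, the minimizers $\Gamma^\varepsilon$ of (1.2) converge to $\Gamma^0$ in trace norm, and*
$$\mathcal{QOT}_\varepsilon^{\tau_1,\tau_2}=\mathcal{QOT}_0^{\tau_1,\tau_2}+\varepsilon\mathcal S[\Gamma^0]+o(\varepsilon).$$

*(ii) Let $\varepsilon\ge0$ and $\tau_1,\tau_2>\tau_0:=\varepsilon\alpha/(1-\alpha)$. Put $q=\mathcal{QOT}_\varepsilon+\varepsilon$, $\ell(x)=e^x-1-x$, and*
$$\delta=\frac{\big(\frac{3\sqrt3}8\,\omega+\varepsilon v_\alpha(\rho)\big)^2}{2(\tau_1-\tau_0)}+\frac{\big(\frac{3\sqrt3}8\,\omega+\varepsilon v_\alpha(\sigma)\big)^2}{2(\tau_2-\tau_0)} .$$
*Let $\Gamma^\infty$ minimize (1.1), let $\Gamma^\tau$ minimize (1.2), and put $\gamma^\tau=\Gamma^\tau/\operatorname{Tr}\Gamma^\tau$. Then*
$$\varepsilon\mathcal E[\Gamma^\infty|\gamma^\tau]+\tau_1\mathcal E[\rho|\gamma_1^\tau]+\tau_2\mathcal E[\sigma|\gamma_2^\tau]\le q+T\log\operatorname{Tr}\Gamma^\tau\le\delta,\tag{3.8}$$
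$$\varepsilon\mathcal E[\Gamma^\infty|\Gamma^\tau]+\tau_1\mathcal E[\rho|\Gamma_1^\tau]+\tau_2\mathcal E[\sigma|\Gamma_2^\tau]\le\mathcal{QOT}_\varepsilon-\mathcal{QOT}_\varepsilon^{\tau_1,\tau_2}\le\delta+T\,\ell\Big(\frac{\delta-q}T\Big).\tag{3.9}$$
*For $\varepsilon=0$ these bounds hold for all states $\rho,\sigma$, with $\delta=\frac{27}{128}\omega^2(\tau_1^{-1}+\tau_2^{-1})$.*

*(iii) If no such $\alpha$ exists, then $\mathcal{QOT}_\varepsilon^{\tau_1,\tau_2}=-\infty$ for all $\varepsilon,\tau_1,\tau_2>0$.*

*Proof.* (i) The selection of maximal entropy is classical for linear programs [5]. The point here is that $H$ is not continuous in infinite dimension.

Fix $\varepsilon_0>0$ so small that Proposition 3.5(a) applies to all $\varepsilon\le\varepsilon_0$. The set $M$ of minimizers of $\Phi_0$ is nonempty, compact and convex. On $M$, the function $\Phi_{\varepsilon_0}=\varphi_0-\varepsilon_0H$ is finite, lower semicontinuous and, by (F3), strictly convex. So $H$ has a unique maximizer $\gamma^0$ on $M$. All minimizers of $\mathcal F_0^{\tau_1,\tau_2}$ have the same trace $m_0$, so $\Gamma^0=m_0\gamma^0$.

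Let $\gamma^\varepsilon$ minimize $\Phi_\varepsilon$, with $0<\varepsilon<\varepsilon_0$. Comparison with $\gamma^0$ gives
$$0\le\Phi_0(\gamma^\varepsilon)-\varphi_0\le\varepsilon\big(H(\gamma^\varepsilon)-H(\gamma^0)\big).$$
Moreover,
$$(\varepsilon_0-\varepsilon)H(\gamma^\varepsilon)=\varphi_\varepsilon-\Phi_{\varepsilon_0}(\gamma^\varepsilon)\le\varphi_0-\varphi_{\varepsilon_0}.$$
Thus $H(\gamma^\varepsilon)$ stays bounded and $\Phi_0(\gamma^\varepsilon)\to\varphi_0$. Every sequence $\varepsilon\to0^+$ therefore has a subsequence along which $\gamma^\varepsilon$ converges to some $\bar\gamma\in M$. Along it, lower semicontinuity of $\Phi_{\varepsilon_0}$ yields
$$\limsup H(\gamma^\varepsilon)\le H(\bar\gamma)\le H(\gamma^0)\le\liminf H(\gamma^\varepsilon).$$
Hence $\bar\gamma=\gamma^0$. It follows that $\gamma^\varepsilon\to\gamma^0$, $H(\gamma^\varepsilon)\to H(\gamma^0)$ and $\varphi_\varepsilon\to\varphi_0$. So $\Gamma^\varepsilon\to\Gamma^0$ and $\mathcal S[\Gamma^\varepsilon]\to\mathcal S[\Gamma^0]$. The expansion follows from
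$$\varepsilon\mathcal S[\Gamma^\varepsilon]\le\mathcal{QOT}_\varepsilon^{\tau_1,\tau_2}-\mathcal{QOT}_0^{\tau_1,\tau_2}\le\varepsilon\mathcal S[\Gamma^0].$$

(ii) By (F2), problem (1.1) has the same minimizers as $J_\varepsilon(\rho,\sigma)$, and
$$q=\Phi_\varepsilon(\Gamma^\infty)=J_\varepsilon(\rho,\sigma)-\varepsilon H(\rho)-\varepsilon H(\sigma).$$
Put $m=\operatorname{Tr}\Gamma^\tau$, so that $\varphi_\varepsilon=-T\log m$. The first inequality in (3.8) is (3.6) with $\gamma=\Gamma^\infty$. The second says that $q-\varphi_\varepsilon\le\delta$. For $\varepsilon=0$ this is Theorem 3.3 with $t_i=\tau_i$.

For $\varepsilon>0$, split $\tau_i=t_i+r_i$, where $r_i=\tau_0+s_i$ and $t_i,s_i>0$. Then $\vartheta_i:=r_i/(r_i+\varepsilon)>\alpha$. If $\Phi_\varepsilon(\gamma)<\infty$, then by (F2),
$$\begin{aligned}\Phi_\varepsilon(\gamma)={}&\big(\operatorname{Tr}[C\gamma]+\varepsilon I(\gamma)+t_1\mathcal E[\gamma_1|\rho]+t_2\mathcal E[\gamma_2|\sigma]\big)\\&+\big(r_1\mathcal E[\gamma_1|\rho]-\varepsilon H(\gamma_1)\big)+\big(r_2\mathcal E[\gamma_2|\sigma]-\varepsilon H(\gamma_2)\big).\end{aligned}$$
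Bound the first bracket by Theorem 3.3 and the other two by (3.5). This gives
$$q-\varphi_\varepsilon\le\frac{\kappa\omega^2}{t_1}+\frac{\kappa\omega^2}{t_2}+\varepsilon\big(H_{\vartheta_1}(\rho)-H(\rho)\big)+\varepsilon\big(H_{\vartheta_2}(\sigma)-H(\sigma)\big).$$
Since $1-\vartheta_1\le\varepsilon/s_1$, the third term is at most $\varepsilon^2v_\alpha(\rho)^2/(2s_1)$. The fourth is bounded in the same way. Now use $\sqrt{2\kappa}=3\sqrt3/8$ and $\inf_{t+s=u}(a^2/t+b^2/s)=(a+b)^2/u$ for $a,b\ge0$. Optimizing the splitting gives $q-\varphi_\varepsilon\le\delta$.

By (3.4),
$$\mathcal{QOT}_\varepsilon-\mathcal{QOT}_\varepsilon^{\tau_1,\tau_2}=q-T+Tm=(q-\varphi_\varepsilon)+T(m-1-\log m).\tag{3.10}$$
For states, $\mathcal E[\eta|m\eta']=\mathcal E[\eta|\eta']+m-1-\log m$. So adding $T(m-1-\log m)$ to the first inequality in (3.8) gives the first inequality in (3.9). The second follows from (3.10) and $m\le e^{(\delta-q)/T}$.

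(iii) This is Proposition 3.5(b). ∎

**Remark 3.7.** Let $\tau=\min(\tau_1,\tau_2)\to\infty$. The right-hand side of (3.9) is $\delta+q^2/(2T)+O(\tau^{-2})$, and $|q|\le\|C\|+\varepsilon H(\rho)+\varepsilon H(\sigma)$. Since $|\mathcal{QOT}_\varepsilon-\mathcal{QOT}_0|\le\varepsilon(1+H(\rho)+H(\sigma))$, the two limits can be taken together at any relative speed:
$$\mathcal{QOT}_\varepsilon^{\tau_1,\tau_2}=\mathcal{QOT}_0+O(\varepsilon+1/\tau).$$
By (3.8) and (F1), $\operatorname{Tr}\Gamma^\tau=1+O(1/\tau)$, and the marginals of $\gamma^\tau$ are within $O(1/\tau)$ of $\rho$ and $\sigma$. For $\varepsilon>0$,
$$\|\Gamma^\infty-\gamma^\tau\|_1\le\sqrt{2\delta/\varepsilon}=O(\tau^{-1/2}).$$
Suppose now that the dimension is finite and that $C,\rho,\sigma$ are diagonal in a product basis. The minimizers are then diagonal by uniqueness, and $\gamma^\tau$ solves the balanced problem for its own marginals. Proposition 2.1(b) improves the last bound to $O(1/\tau)$, uniformly in $\rho$ and $\sigma$.

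### 3.4 Optimality of the rates

We first show that neither constant in $\delta$ can be lowered. By (3.10), a lower bound on $q-\varphi_\varepsilon$ is also a lower bound on $\mathcal{QOT}_\varepsilon-\mathcal{QOT}_\varepsilon^{\tau_1,\tau_2}$.

**Proposition 3.8** (Optimal constants). *(a) Let $\varepsilon=0$. On $\mathbb C^2\otimes\mathbb C^2$ there are a cost with $\omega=1$ and marginals depending on $\tau_1$ such that, as $\tau_1\to\infty$ and for every $\tau_2$,*
$$q-\varphi_0\ge\frac{27}{128\,\tau_1}-O(\tau_1^{-2}).$$
*Thus $27/128$ is optimal in Theorem 3.3 and in Theorem 3.6, as one sees by letting $\tau_2/\tau_1\to\infty$.*

*(b) Let $C=0$, $\varepsilon>0$, and let $\rho,\sigma$ be as in Theorem 3.6. As $\tau_1,\tau_2\to\infty$,*
$$q-\varphi_\varepsilon=\frac{\varepsilon^2V(\rho)+o(1)}{2\tau_1}+\frac{\varepsilon^2V(\sigma)+o(1)}{2\tau_2}.$$

*Proof.* (a) Let
$$\chi=\tfrac{\sqrt3}2|00\rangle+\tfrac12|11\rangle,\qquad\psi=\tfrac12|00\rangle+\tfrac{\sqrt3}2|11\rangle,\qquad C=-|\chi\rangle\langle\chi|.$$
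Take $\sigma=\operatorname{diag}(\frac14,\frac34)$ and $\rho=\operatorname{diag}(\frac14-x,\frac34+x)$, with $x=9/(32\tau_1)$.

Every coupling $\gamma$ satisfies $\langle00|\gamma|00\rangle\le\frac14-x$ and $\langle11|\gamma|11\rangle\le\frac34$. By Cauchy–Schwarz,
$$\langle\chi|\gamma|\chi\rangle\le\tfrac34\Big(\sqrt{\tfrac14-x}+\tfrac12\Big)^2=\tfrac34-\tfrac32x+O(x^2).$$
Both marginals of $|\psi\rangle\langle\psi|$ equal $\sigma$. Also $|\langle\chi|\psi\rangle|^2=\frac34$ and $\mathcal E[\sigma|\rho]=\frac83x^2+O(x^3)$. Using $|\psi\rangle\langle\psi|$ as a competitor for $\varphi_0$, we get
$$q-\varphi_0\ge\tfrac32x-\tfrac83\tau_1x^2-O(\tau_1^{-2})=\frac{27}{128\,\tau_1}-O(\tau_1^{-2}).$$

(b) By (3.7), $\varphi_\varepsilon=-\varepsilon H_{\theta_1}(\rho)-\varepsilon H_{\theta_2}(\sigma)$, while $q=-\varepsilon H(\rho)-\varepsilon H(\sigma)$. Expand at $\theta_i=1$. ∎

We turn to the minimizers. From now on $\varepsilon=1$ and $\tau_1=\tau_2=\tau$. By Remark 3.7 and the proof of (3.9), the lower bounds below also hold for $\Gamma^\tau$ in place of $\gamma^\tau$, up to $O(1/\tau)$ in trace norm.

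**Proposition 3.9** (Slow convergence of the minimizers). *Let $0<w\le1$ and let $\tau$ be large enough, depending on $w$. Each of the following inequalities holds for some data on $\mathbb C^2\otimes\mathbb C^3$:*
$$\text{(a)}\quad\mathcal E[\Gamma^\infty|\gamma^\tau]\ge\frac{w^2}{40\,\tau},\qquad\qquad\text{(b)}\quad\|\Gamma^\infty-\gamma^\tau\|_1\ge\frac{w^2}{150\sqrt{\tau\log\tau}}.$$
*The data can be chosen with $\|C\|\le w$ and with $\rho,\sigma$ diagonal and positive definite, with first entries at least $1-w$.*

*Proof.* We need two facts about
$$N=\exp\Big[-\begin{pmatrix}h&-r\\-r&h+g\end{pmatrix}\Big],\qquad r>0 .$$
First, $N$ has positive entries and commutes with its logarithm, so
$$N_{12}>0,\qquad g\,N_{12}=r\,(N_{11}-N_{22}).\tag{3.11}$$
Second, let $g>0$ and define $\phi\in(0,\pi/4)$ by $\tan2\phi=2r/g$. Diagonalization gives
$$\|N\|=e^{-h+r\tan\phi},\qquad N_{22}=\|N\|\sin^2\phi+e^{-h-g-r\tan\phi}\cos^2\phi\le\frac{r^2}{g^2}\|N\|+e^{-h-g}.\tag{3.12}$$

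*Construction.* Put $L=12\log\tau$ and $b=\log(1/w)$. Take $s=0$ for (a) and $s=\frac w{10}\sqrt{L/\tau}$ for (b). Define
$$C=-w\big(|00\rangle\langle11|+|11\rangle\langle00|\big)-s\big(|02\rangle\langle10|+|10\rangle\langle02|\big),$$
$$A=\operatorname{diag}(0,L),\qquad B=\operatorname{diag}(0,2L,b),\qquad\gamma'=Z^{-1}e^{-A\oplus B-C},$$
where $A\oplus B=A\otimes\mathrm{Id}+\mathrm{Id}\otimes B$ and $Z$ normalizes the trace.

The state $\gamma'$ is block diagonal, with blocks $\{00,11\}$, $\{02,10\}$, $\{01\}$ and $\{12\}$. Hence its marginals are diagonal. Let $\rho$ and $\sigma$ be the normalizations of $\gamma_1'e^{-A/\tau}$ and $\gamma_2'e^{-B/\tau}$. The gradient of $\Phi_1$ at $\gamma'$ is then a multiple of the identity. By convexity, $\gamma^\tau=\gamma'$.

Let $p_{ij}=\langle ij|\gamma'|ij\rangle$. As $\tau\to\infty$, (3.12) gives $1\le Z\to1+w$ and
$$p_{00}\to\frac1{1+w},\qquad p_{02}\to\frac w{1+w},\qquad p_{11}\sim\frac{w^2}{9(1+w)L^2},\qquad p_{01}\le e^{-2L}.$$
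The first entries of $\rho$ and $\sigma$ tend to $1$ and to $1/(1+w)>1-w$.

The normalizing constant of $\rho$ is at most $1$, and that of $\sigma$ is $1-o(L/\tau)$. Therefore
$$\langle1|\rho|1\rangle\ge p_{11}\Big(1-\frac L\tau\Big),\qquad\langle1|\sigma|1\rangle=(p_{11}+p_{01})\Big(1-\frac{(2+o(1))L}\tau\Big).$$
Let $x_{ij}=\langle ij|\Gamma^\infty|ij\rangle$. The marginal constraints give, for large $\tau$,
$$x_{10}+x_{12}=x_{01}+\langle1|\rho|1\rangle-\langle1|\sigma|1\rangle\ge\frac{w^2}{20L\tau}.\tag{3.13}$$

*(a)* Here $p:=p_{10}+p_{12}\le2e^{-L}$. Put $x=x_{10}+x_{12}$. Apply (F1) to the two-outcome measurement defined by the span of $|10\rangle$ and $|12\rangle$. By (3.13), for large $\tau$,
$$\mathcal E[\Gamma^\infty|\gamma']\ge x\Big(\log\frac xp-1\Big)\ge\frac{xL}2\ge\frac{w^2}{40\,\tau}.$$

*(b)* By (3.11),
$$y':=\langle02|\gamma'|10\rangle=\frac{s\,(p_{02}-p_{10})}{L-b}\sim\frac{w^2}{10(1+w)\sqrt{L\tau}}.$$
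Since $40\sqrt{12}<150$, it suffices to prove $\|\Gamma^\infty-\gamma'\|_1\ge y'/2$ for large $\tau$. Suppose that this fails along a sequence $\tau\to\infty$.

Since $\rho,\sigma>0$, we have $\Gamma^\infty=e^{-\tilde A\oplus\tilde B-C}$ for some Hermitian $\tilde A,\tilde B$. This is proved in [8], and also follows from the Lagrange argument in Theorem 3.3. Let $u=e^{2\pi i/3}$. The unitary $\operatorname{diag}(1,u)\otimes\operatorname{diag}(1,u^2,u)$ commutes with $C$, and its factors commute with $\rho$ and $\sigma$. By uniqueness it commutes with $\Gamma^\infty$, and hence with $\tilde A\oplus\tilde B$. Each factor has simple spectrum, so $\tilde A$ and $\tilde B$ are diagonal. Thus $\Gamma^\infty$ has the same block structure as $\gamma'$.

The numbers $h_{ij}=\tilde A_{ii}+\tilde B_{jj}$ are the diagonal entries of $-\log\Gamma^\infty$, so they are nonnegative. By our assumption, $x_{ij}-p_{ij}\to0$ and $y:=\langle02|\Gamma^\infty|10\rangle<3y'/2$. Then (3.11) gives
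$$g:=h_{10}-h_{02}=\frac{s\,(x_{02}-x_{10})}y\ge\Big(\frac23-o(1)\Big)(L-b)\ge\frac L2 .$$
By (3.12),
$$x_{10}\le\frac{4s^2}{L^2}+e^{-L/2}=\frac{w^2}{25L\tau}+\tau^{-6}.$$

In the block $\{00,11\}$ we have $x_{00}>x_{11}$, so $h_{11}>h_{00}$ by (3.11). Then (3.12) gives $\frac13\le x_{00}\le e^{1-h_{00}}$. Since $h_{12}=h_{10}+h_{02}-h_{00}\ge g-h_{00}$, we get
$$x_{12}=e^{-h_{12}}\le3e\,\tau^{-6}.$$
For large $\tau$, these bounds on $x_{10}$ and $x_{12}$ contradict (3.13). ∎

In this example the potential $A+\log\gamma_1'$ has oscillation of order $L\to\infty$, although $\|C\|\le1$. So Lemma 3.1 cannot be strengthened to a bound in operator norm.

The data above depend on $\tau$. In infinite dimension, one fixed set of data already converges slowly.

**Corollary 3.10.** *Let $\zeta(\tau)>0$ tend to $0$ as $\tau\to\infty$. There are a bounded cost $C$ and states $\rho,\sigma$, with $\operatorname{Tr}\rho^\alpha+\operatorname{Tr}\sigma^\alpha<\infty$ for every $\alpha>0$, such that*
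$$\limsup_{\tau\to\infty}\frac{\tau\,\mathcal E[\Gamma^\infty|\gamma^\tau]}{\zeta(\tau)}=\limsup_{\tau\to\infty}\frac{\sqrt{\tau\log\tau}\,\|\Gamma^\infty-\gamma^\tau\|_1}{\zeta(\tau)}=+\infty .$$

*Proof.* Let $w_n=2^{-n}$. Choose $\tau^{(n)}\to\infty$ large enough for Proposition 3.9 with $w=w_n$, and such that $\zeta(\tau^{(n)})\le w_n^3$. Let $(C_n,\rho_n,\sigma_n)$ be the data of case (a) for odd $n$ and of case (b) for even $n$.

On the infinite tensor products based at the vectors $|0\rangle$, set
$$C=\sum_nC_n,\qquad\rho=\bigotimes_n\rho_n,\qquad\sigma=\bigotimes_n\sigma_n .$$
Since $\sum_nw_n=1$, we have $\|C\|\le1$, and $\rho,\sigma$ are states by the Borel–Cantelli lemma. Both $\operatorname{Tr}\rho^\alpha$ and $\operatorname{Tr}\sigma^\alpha$ are at most $\prod_n(1+2w_n^\alpha)<\infty$.

Split off the $n$-th factor. Both $-H$ and the relative entropy with respect to a product state are superadditive. So replacing a state by the product of its two reductions does not increase $\Phi_1$, and it preserves the constraint in (1.1). Moreover, $\Phi_1$ is additive on product states. By uniqueness, the reductions of $\Gamma^\infty$ and $\gamma^\tau$ to the $n$-th factor are the minimizers for $(C_n,\rho_n,\sigma_n)$.

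Relative entropy and trace distance do not increase under partial trace. At $\tau=\tau^{(n)}$, the corresponding quotient in the statement is therefore at least $1/(150\,w_n)$, which tends to infinity. ∎

## References

[1] E. Caputo, A. Gerolin, N. Monina, P. Pelikh, L. Portinale, *Quantum thermodynamics and semidefinite programming: regularization and algorithms*, arXiv:2602.23144.

[2] E. Caputo, A. Gerolin, N. Monina, L. Portinale, *Quantum optimal transport with convex regularization*, arXiv:2409.03698.

[3] E. Carlen, *Trace inequalities and quantum entropy: an introductory course*, Contemp. Math. 529 (2010).

[4] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard, *Scaling algorithms for unbalanced optimal transport problems*, Math. Comp. 87 (2018).

[5] R. Cominetti, J. San Martín, *Asymptotic analysis of the exponential penalty trajectory in linear programming*, Math. Program. 67 (1994).

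[6] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab. 3 (1975).

[7] S. Eckstein, M. Nutz, *Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm*, arXiv:2110.06798.

[8] D. Feliciangeli, A. Gerolin, L. Portinale, *A non-commutative entropic optimal transport approach to quantum composite systems at positive temperature*, J. Funct. Anal. 285 (2023).

[9] A. Gerolin, Z. Lin, *Quantum optimal transport barycenters: existence, duality, and Gaussian rigidity*, arXiv:2610.01855.

[10] A. Gerolin, N. Monina, *Non-commutative optimal transport for semi-definite positive matrices*, arXiv:2309.04846.

[11] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963).

[12] I. H. Kim, *Operator extension of strong subadditivity of entropy*, arXiv:1210.5190.

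[13] M. Liero, A. Mielke, G. Savaré, *Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures*, Invent. Math. 211 (2018).

[14] G. Luise, S. Salzo, M. Pontil, C. Ciliberto, *Sinkhorn barycenters with free support via Frank–Wolfe algorithm*, NeurIPS (2019).

[15] L. Nenna, P. Pegon, L. Tocquec, *Convergence rates for regularized unbalanced optimal transport: the discrete case*, arXiv:2507.07917.

[16] Q. M. Nguyen, H. H. Nguyen, Y. Zhou, L. M. Nguyen, *On unbalanced optimal transport: gradient methods, sparsity and approximation error*, J. Mach. Learn. Res. 24 (2023).

[17] M. Ohya, D. Petz, *Quantum Entropy and Its Use*, Springer, 1993.

[18] M. B. Ruskai, *Remarks on Kim's strong subadditivity matrix inequality: extensions and equality conditions*, arXiv:1211.0049.
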